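# An Integral Test for Distributional Regret in Bandits and Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which regret distributions are guaranteed to be attainable once the expected regret of a problem is known. The setting is episodic reinforcement learning with arbitrary function approximation, adaptively chosen initial states, and returns that have only a second moment. Suppose a problem admits expected regret $\sqrt{Dn}$ over $n$ episodes, and let $f$ be nondecreasing. We give a black-box algorithm whose regret over $K$ episodes is $O(f(\ell))$ with probability $1-e^{-\ell}$, for all $\ell$ at once, provided that
$$DK\sum_{\ell:\,f(\ell)<K}\frac1{f(\ell)}\le f(1).$$
Up to absolute constants, no weaker condition works for all such problems. An analogous test holds for every rate $n^\alpha$ with $\frac12\le\alpha<1$. In particular, the bound $O(\sqrt{DK}\,\ell\log^2(e\ell))$ is always attainable, at a constant-factor cost in expected regret. The bound $O(\sqrt K\log(1/\delta))$, which holds for finitely many arms, narrowly fails the test. We show that it is unattainable for a one-parameter family of concave bandits.

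**Keywords:** distributional regret, function approximation, black-box reduction, lower bounds

## 1 Introduction

Two algorithms with the same expected regret can have very different chances of a disastrous run. Lee and Oh (2026) therefore study *distributional regret bounds*, in which one algorithm is certified at every failure probability $\delta$. For $A$ arms and $K$ rounds they prove the bound $O(\sqrt{AK}\log(1/\delta))$ conjectured by Lattimore and Szepesvári (2020, Section 17.1). They extend it to tabular Markov decision processes (MDPs) with additional logarithmic factors, and they leave function approximation open.

Behind this lies a more general question. If a problem can be learned at a given rate, how light can the tail of the regret be made without losing that rate? The answer could conceivably depend on the structure of the model class, the availability of confidence sets, or the tails of the rewards. We show that a nearly exponential tail requires none of these, and we locate the exact limit.

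**Main Contribution.**

- We give a reduction, `LADDER`, that turns any algorithm with a bound on its expected or median regret into one attaining any distributional bound that passes an explicit test (Theorem 1). It loses no logarithmic factor and makes one call to the given algorithm per episode.
- We prove that the test is necessary, for every rate and up to absolute constants (Theorem 2).
- We show that the test characterizes all attainable bounds for one-dimensional concave bandits (Theorem 3). There the minimax expected regret is $O(\sqrt K)$, but the best bound proportional to $\log(e/\delta)$ has order $\sqrt{K\log K}\,\log(e/\delta)$.
- We deduce that every problem with regret $O(\sqrt K)$ admits the bound $O(\sqrt K\,\psi(\log(1/\delta)))$ if and only if $\sum_\ell 1/\psi(\ell)<\infty$ (Corollary 5).

### 1.1 Related Works

**Regret tails.** Fan and Glynn (2025) and Panda and Agrawal (2026) study the heavy regret tails of asymptotically optimal bandit algorithms. Simchi-Levi et al. (2023) describe trade-offs between expectation and tail, and Khodadadian and Moharrami (2025) treat tabular MDPs. For adversarial finite-armed bandits, Audibert and Bubeck (2010) and Neu (2015) give bounds valid for all $\delta$, and Gerchinovitz and Lattimore (2016) give lower bounds.

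With function approximation, the method of Foster et al. (2021) yields bounds linear in $\log(1/\delta)$, but in terms of complexity measures that can overshoot the minimax regret. Other algorithms have been upgraded from expectation to high probability individually, for instance by Li et al. (2026).

**Comparison with Lee and Oh (2026).** We adopt their notion of distributional regret and their adaptive initial states. We remove the tabular structure and weaken sub-exponential noise to a second moment. Since our reduction is a black box, it also inherits later improvements in expected regret, such as that of Zamir et al. (2026). Their results remain stronger in two respects: they obtain an exactly exponential tail for finitely many arms, and they prove gap-dependent bounds. Theorem 3 shows that the first of these does not generalize.

**Comparison with Cutkosky et al. (2020).** This is the closest earlier algorithm. Like Arora et al. (2021), they raise the confidence of a bandit algorithm by running several copies. Following Lattimore (2015), they also allow unequal regret targets, subject to a sum condition of the same shape as our test. Their black-box guarantee is for one prescribed $\delta$, assumes i.i.d. contexts and bounded rewards, and loses several logarithmic factors. The boundary found here is invisible at that precision.

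**Borrowed tools.** Our sampling weights are those of polynomial INF (Audibert and Bubeck, 2010), used over algorithms as in Agarwal et al. (2017). Thinning feedback to a fixed rate appears in Jin et al. (2023), and truncating heavy-tailed rewards in Bubeck et al. (2013). Other standard arguments are credited where they are used.

## 2 Preliminaries

### 2.1 Episodic Decision Problems

A *model* $M$ assigns to each initial state $s$ and policy $\pi$ a distribution over observations $o$. An observation includes a real *return* $Y$. In an MDP, $o$ is the trajectory and $Y$ is the sum of its rewards. Write $V(s,\pi)=\mathbb E[Y\mid s,\pi]$ and $V^*(s)=\sup_\pi V(s,\pi)$. A *problem* is an arbitrary set $\mathcal M$ of models. This covers linear MDPs, general function classes, partial observability and contextual bandits.

In episode $k$, the environment picks $s_k$ by any rule based on the past. The learner then picks $\pi_k$ and observes $o_k$. Put
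$$v_k=V(s_k,\pi_k),\qquad g_k=V^*(s_k)-v_k,\qquad \mathrm{Reg}(K)=\sum_{k\le K}g_k .$$
Bandits, and MDPs with a fixed initial distribution, are the case of a single $s$.

A *transcript* is a list of triples $(s,\pi,o)$. An algorithm maps a transcript and a current initial state to a distribution over policies. Every randomized procedure is equivalent in law to one of this form.

### 2.2 Definitions and Notations

Logarithms are natural, $\mathbb N=\{1,2,\dots\}$, and $\mathrm{kl}$ is the relative entropy between Bernoulli laws. We write $\mathrm{clip}(y,\beta)$ for the projection of $y$ onto $[-\beta,\beta]$.

Spaces are standard Borel, kernels and $V^*$ are Borel, and the environment's rules are universally measurable. These conventions matter only for the dynamic program in Lemma 8 (Bertsekas and Shreve, 1978, Chapter 8).

## 3 Distributional Regret and the Test

Let $\mathrm{Reg}^{\mathrm{Alg}}_{\mathcal M}(K,\delta)$ be the least $x$ such that $\mathbb P(\mathrm{Reg}(K)>x)\le\delta$ for every $M\in\mathcal M$ and every rule for the initial states.

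**Definition 1 (Profile).** A *profile* is a nondecreasing function $f:\mathbb N\to(0,\infty]$. An algorithm *attains* $f$ if $\mathrm{Reg}^{\mathrm{Alg}}_{\mathcal M}(K,e^{-\ell})\le f(\ell)$ for every $\ell\in\mathbb N$.

Integrating the quantile function shows that such an algorithm has expected regret at most $\sum_\ell e^{1-\ell}f(\ell)$.

**Definition 2 (Test).** Fix $K$, $D\ge1$ and $\alpha\in[\frac12,1)$, and let $r=\alpha/(1-\alpha)\ge1$. A profile $f$ *passes the test* if
$$\Gamma(f):=D\sum_{\ell:\,f(\ell)<K}\Big(\frac{K}{f(\ell)}\Big)^{r}\le f(1).$$

## 4 Assumptions

**Assumption 1 (Scale).** Every model satisfies $0\le V(s,\pi)\le1$ and $\mathbb E[Y^2\mid s,\pi]\le1$ for all $s,\pi$.

After rescaling, this is implied by the assumptions of Lee and Oh (2026). In their notation, the return equals $V_1^*(s_1)$, minus the sum of the gaps along the trajectory, plus a martingale. These three terms have second moments at most $V_{\max}^2$, $2V_{\max}^2$ and $2\mathbb W^*$.

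**Assumption 2 (Learnability).** There is an $h\in\mathbb N$ such that, for each $n\le K$, some algorithm $\mathrm{Base}(n)$ satisfies
$$\mathrm{Reg}^{\mathrm{Base}(n)}_{\mathcal M}(n,2^{-h})\le (Dh)^{1-\alpha}n^{\alpha}.$$

The main case is $h=1$, which is a bound on the median. By Markov's inequality, it follows from a bound on the expectation at the cost of a factor of two.

## 5 Algorithm: `LADDER`

The algorithm maintains copies of the base algorithm on several levels. Level $i$ is responsible for failure probabilities near $\exp(-2^ih)$. Higher levels have more copies, each trained on fewer episodes.

> **Algorithm 1: `LADDER`**
>
> **Input:** $K$, $h$, and for $i=0,\dots,I$ a horizon $n_i$ and a regret allowance $c_i$.
>
> Set $q_i=n_i/(6K)$, $R_i=c_i/q_i$, $w_i=100c_iR_i$, $R_{\min}=\min_iR_i$ and $b=K/R_{\min}$.
>
> Create $64\cdot2^i$ copies of $\mathrm{Base}(n_i)$ for each $i$. A copy $j$ inherits the parameters of its level. It starts with an empty transcript and with $x_j=R_j$.
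>
> **For** $k=1,\dots,K$:
>
> 1. Let $\lambda_k\ge0$ be least such that $\sum_jw_j/(x_j+\lambda_k)^2\le1$. Add $\lambda_k$ to every $x_j$.
> 2. Set $u_j=w_j/x_j^2$ and $p_j=u_j/\sum_{j'}u_{j'}$. Draw $J\sim p$.
> 3. Obtain $\pi_k$ from copy $J$, given its own transcript and $s_k$. Execute it and observe $o_k$, with return $Y$.
> 4. With probability $\min\{1,q_J/p_J\}$, using an independent coin, append $(s_k,\pi_k,o_k)$ to the transcript of $J$.
> 5. Set $\bar Y=\mathrm{clip}(Y,b)$ and $\hat Y_j=\mathbf 1\{J=j\}\,\mathrm{clip}\big(\bar Y/p_j,\ x_j/(20h)\big)$. Add $\bar Y-\hat Y_j$ to every $x_j$.

A copy whose transcript has reached its horizon may act arbitrarily.

## 6 Main Results

### 6.1 The Test Is Sufficient

Given a profile $f$ that passes the test, set
$$\varepsilon_i=\frac{100f(2^ih)}K,\qquad n_i=\big\lceil Dh\,\varepsilon_i^{-r-1}\big\rceil,\qquad c_i=\varepsilon_in_i, \tag{1}$$
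and use as levels all $i\ge0$ with $\varepsilon_i\le\frac13$. If there are none, play arbitrarily.

**Theorem 1.** *Suppose Assumptions 1 and 2 hold and $f$ passes the test. Then `LADDER` with the parameters (1) satisfies*
$$\mathrm{Reg}^{\mathtt{LADDER}}_{\mathcal M}(K,e^{-\ell})\le6000\,f(\max\{\ell,h\})\qquad\text{for all }\ell\in\mathbb N .$$

**Remark.** If Assumption 2 holds only with an extra factor $\rho\ge1$, the conclusion holds with the same extra factor. To see this, apply the theorem to $\rho^{r+1}D$ and $\rho f$.

**Discussion of Theorem 1.** The model class enters only through its regret rate. Only horizons $n\le K$ are used, so logarithmic factors in a known bound can be absorbed into $D$. There are at most $3f(1)$ copies, and only one is queried per episode, so efficient base algorithms remain efficient. The theorem also shows that a light regret tail does not require light-tailed rewards.

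Taking $h>1$ exploits bounds in which confidence is cheaper than dimension. For $d$-dimensional linear bandits with unit-bounded parameters, actions and rewards, the bound of Abbasi-Yadkori et al. (2011) gives Assumption 2 with $\alpha=\frac12$, $h=\lceil d\log(eK)\rceil$ and $D=O(h)$. A constant multiple of $\sqrt K\,(h+\ell\log^2(e+\ell/h))$ passes the test. The result is $O(\sqrt K(d\log(eK)+\ell\log^2(e\ell)))$, whose confidence term is free of $d$.

### 6.2 The Test Is Necessary

**Theorem 2.** *For every $D\ge1$ and $\alpha\in[\frac12,1)$, there is a class of Bernoulli bandits with the following properties.*

1. *For every $n$, some algorithm has expected regret at most $15D^{1-\alpha}n^\alpha$ on the class.*
2. *For every $K$, if any algorithm attains a profile $f$ on the class, then $40f$ passes the test.*

The same obstruction occurs in a classical problem. Let $\mathcal C$ be the class of bandits with arm set $[0,1]$, rewards in $[0,1]$, and a continuous concave mean. It contains the Bernoulli *tent family*
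$$\mu_\theta(a)=\tfrac12+\tfrac14\big(\theta-|a-\theta|\big),\qquad\theta\in[0,1].$$

**Theorem 3.** *Take $D=1$ and $\alpha=\frac12$. If $f$ passes the test, then $Cf$ is attainable on $\mathcal C$, where $C$ is an absolute constant. Conversely, if $f$ is attainable on the tent family, then $40f$ passes the test.*

*In particular, the least $C_K$ for which some algorithm has $\mathrm{Reg}_{\mathcal C}(K,\delta)\le C_K\sqrt K\log(e/\delta)$ for all $\delta$ satisfies $C_K=\Theta(\sqrt{\log K})$ as $K\to\infty$.*

**Discussion of Theorems 2 and 3.** These lower bounds apply to all algorithms, whether or not they are black-box. With $A\le K$ arms, Theorem 1 of Lee and Oh (2026) attains, up to a constant, every profile with
$$AK\,\sup_\ell\frac{\ell}{f(\ell)}\le f(1).$$
In general, the supremum must be replaced by $\sum_\ell1/f(\ell)$. A finite set of arms has only $A$ alternatives to rule out in total. The tent family has a separate alternative at every scale, and exploration at one scale does little for the others.

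### 6.3 Corollaries for Specific Profiles

**Corollary 4.** *Suppose Assumption 1 holds and expected regret $\sqrt{Dn}$ is achievable for each $n\le K$, with $D\ge1$. For every $B\ge\sqrt{DK}$, there is an algorithm with expected regret $O(B)$ and*
$$\mathrm{Reg}_{\mathcal M}(K,e^{-\ell})=O\Big(B+\frac{DK}{B}\,\ell\log^2(e\ell)\Big)\qquad\text{for all }\ell\in\mathbb N .$$

**Corollary 5.** *Let $\psi:\mathbb N\to[1,\infty)$ be nondecreasing. The following are equivalent.*

1. *$\sum_\ell\psi(\ell)^{-\alpha/(1-\alpha)}<\infty$.*
2. *Every problem that satisfies Assumption 1 and has minimax expected regret $O(n^\alpha)$ admits an algorithm, which is not given $K$, with $\mathrm{Reg}_{\mathcal M}(K,e^{-\ell})=O(K^\alpha\psi(\ell))$ uniformly in $K$ and $\ell$.*

At the rate $\sqrt K$, the normalized regret can therefore always be given a tail $\exp(-\Omega(x/\log^{1+\eta}x))$ for any $\eta>0$, but not always for $\eta=0$. A sub-Gaussian tail is always available exactly when $\alpha>\frac23$.

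## 7 Proof Sketch

Take $h=1$. One run of the base algorithm reaches average regret $\varepsilon$ with probability $\frac12$, at a cost of about $D\varepsilon^{-r}$. Each further unit of $\ell$ requires another attempt at accuracy $f(\ell)/K$. The learner cannot tell whether its earlier attempts succeeded, so it pays for all of them even in a typical run. The total cost is $\Gamma(f)$, and it must fit within the typical regret $f(1)$.

The upper bound must stop a failed copy from overspending. It must do so without a union bound, and without committing to one policy, since the initial states keep changing. The weight $w_j/x_j^2$ serves both purposes. Its integral over $[R_j,\infty)$ is $100c_j$, which bounds the cost of carrying copy $j$. Its pole at zero forces the learner to follow any copy that does well. For a successful copy we prove the single invariant
$$x_j+\mathrm{Reg}(k)\le10R_j .$$
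Since regret is nonnegative, the invariant keeps the copy's sampling probability above its training rate. Since $x_j>0$, it also bounds the regret.

Adaptive initial states make the copies dependent. However, only one copy acts in each episode, and this makes their failure probabilities multiply.

The lower bound halts the learner once it has spent $f(1)$ under a null model. It then compares that one halted run with alternatives at all scales.

## 8 Conclusion

A regret rate by itself guarantees the distributional bounds that pass the test, and in general no others. Individual problems can do better, as finite-armed bandits show. We do not classify the problems that admit an exactly exponential tail at the minimax rate. We also do not know whether a reduction of this generality can preserve gap-dependent bounds.

## Appendix A. Proof of Theorem 1

We first prove a bound for general input parameters.

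**Proposition 6.** *Suppose Assumption 1 holds, every level has $n_i\ge6h$ and $c_i\ge\sqrt{hn_i}$, and*
$$15000\sum_i2^ic_i\le R_{\min}. \tag{2}$$
*Then every level $i$ with $\mathrm{Reg}^{\mathrm{Base}(n_i)}_{\mathcal M}(n_i,2^{-h})\le c_i$ satisfies*
$$\mathbb P\big(\mathrm{Reg}(K)>10R_i\big)\le\exp(-2^{i+1}h).$$

### A.1 Additional Notations

Fix a model, a rule for the initial states, and such a level $i$. Write $n,c,q,R,w$ for its parameters. Let $m=64\cdot2^i$ and $\tau=mh/16$.

A subscript $k$ marks a quantity of episode $k$. In particular, $x_{j,k}$ is the value of $x_j$ after step 1. Let $x_{j,K+1}$ be its final value, and set $\lambda_{K+1}=0$ and $\Lambda_k=\sum_{t\le k}\lambda_t$. Let $T_{j,k}$ indicate that episode $k$ is appended to the transcript of $j$. Write $\mathbb E_k$ for expectation given $s_k$ and everything before episode $k$.

Every level $i'$ has $c_{i'}R_{i'}=6Kc_{i'}^2/n_{i'}\ge6Kh$. By (2), it follows that $R_{\min}R_{i'}\ge90000\cdot2^{i'}Kh$. Applying this to the minimizing level and to level $i$, and using $c\ge\sqrt6\,h$, we get
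$$w_j\ge600Kh\ \text{ for all }j,\qquad c\ge2h,\qquad b\le\sqrt K,\qquad b\tau\le R/100. \tag{3}$$

We will use two elementary inequalities:
$$|y-\mathrm{clip}(y,\beta)|=(|y|-\beta)_+\le\frac{y^2}{4\beta}, \tag{4}$$
$$\mathbb E\,e^{X-\mathbb EX}\le e^{\mathbb EX^2}\quad\text{whenever }|X|\le1. \tag{5}$$
The second follows from $e^x\le1+x+x^2$ for $x\le1$.

### A.2 The Total Shift

**Lemma 7.** *All $x_j$ stay positive. With probability at least $1-e^{-\tau}$, we have $\Lambda_K\le R$.*

*Proof.* After step 1 we have $u_j\le1$, so $x_j\ge\sqrt{w_j}\ge24b$ by (3). The increment $d_j=\bar Y-\hat Y_j$ in step 5 therefore satisfies $|d_j|\le x_j/2$. This proves positivity.

Let $\Phi=\sum_jw_j/x_j$, whose initial value is $\Phi_0=6400\sum_{i'}2^{i'}c_{i'}$. Step 1 lowers $\Phi$ by at least $\lambda_k$, because $\sum_jw_j/(x_j+\lambda)^2\ge1$ for $0\le\lambda<\lambda_k$. Step 5 changes $\Phi$ by exactly
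$$-\sum_ju_jd_j+\sum_j\frac{u_jd_j^2}{x_j+d_j}.$$
Since $\sum_ju_j=u_J/p_J$, the first term equals $u_J(\hat Y_J-\bar Y/p_J)$. Put $z=|\bar Y|/p_J$. Using $x_j+d_j\ge x_j/2$ and $d_j^2\le2\bar Y^2+2\hat Y_j^2$, the change is at most
$$Z_k:=4\bar Y^2\sum_j\frac{u_j}{x_j}+u_J\Big[\Big(z-\frac{x_J}{20h}\Big)_++\frac{4\hat Y_J^2}{x_J}\Big].$$

The first term of $Z_k$ is at most $b/6$. The bracket is at most $z+z/5$, and $u_Jz\le b$ because $u_J\le p_J$. Hence $0\le Z_k\le2b$.

By (4), the bracket is also at most $(5h+4)z^2/x_J$. Assumption 1 gives $\mathbb E_k[\bar Y^2\mid J]\le1$. Writing $\Phi_k$ for the potential after step 1, we obtain from (3)
$$\mathbb E_kZ_k\le(5h+8)\sum_j\frac1{x_{j,k}}\le\frac{13h\,\Phi_k}{\min_jw_j}\le\frac{\Phi_k}{4K}.$$

Let $\Psi=\Phi_0+\sum_{k\le K}Z_k$. The bounds on steps 1 and 5 give $\Phi_k+\Lambda_k\le\Psi$ for all $k\le K$. Thus $\sum_k\mathbb E_kZ_k\le\Psi/4$.

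Since $e^x\le1+2x$ on $[0,1]$, the process $\exp\big(\sum_{t\le k}(Z_t-2\mathbb E_tZ_t)/(2b)\big)$ is a supermartingale. With probability at least $1-e^{-\tau}$ we therefore have $\Psi-\Phi_0\le\Psi/2+2b\tau$. On this event, (2) and (3) give
$$\Lambda_K\le\Psi\le2\Phi_0+4b\tau\le\Big(\frac{12800}{15000}+\frac4{100}\Big)R\le R.\qquad\blacksquare$$

### A.3 Failure Probabilities Multiply

Say that a copy of level $i$ *fails* if the total regret of the first $n$ entries of its final transcript exceeds $c$. If there are fewer than $n$ entries, all of them are counted. The next proof is the parallel repetition argument for interactive proofs (Goldreich, 1999, Appendix C).

**Lemma 8.** *For any fixed set $S$ of copies of level $i$, the probability that all of them fail is at most $2^{-h|S|}$.*

*Proof.* Define a function $P$ on transcripts. If a transcript $\mathsf T$ has at least $n$ entries, let $P(\mathsf T)$ be the indicator of failure. For shorter transcripts, define recursively
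$$P(\mathsf T)=\sup_s\ \mathbb E\,P\big(\mathsf T,(s,\pi,o)\big),$$
where $\pi$ is drawn by $\mathrm{Base}(n)$ given $(\mathsf T,s)$ and $o$ is drawn by the model.

By dynamic programming, $P(\emptyset)$ is the supremum, over rules for the initial states, of the probability that $\mathrm{Base}(n)$ has regret above $c$. Hence $P(\emptyset)\le2^{-h}$. Since regret increments are nonnegative, a transcript that has already failed has $P=1$.

In each episode of `LADDER`, at most one transcript is extended. Given the past, $s_k$, $J$ and the coin, the new entry has the law used in the recursion, with $s=s_k$. The product of $P$ over the transcripts in $S$ is therefore a nonnegative supermartingale. It starts at or below $2^{-h|S|}$, and it ends at $1$ if all copies in $S$ fail. $\blacksquare$

**Lemma 9.** *For $j\in S$, let $X_{j,k}\in[-1,1]$ be determined by the end of episode $k$, and let it vanish unless $J_k=j$. Suppose that $\sum_k\mathbb E_kX_{j,k}^2\le h$ for every $j$. Then the probability that every martingale $\sum_{t\le k}(X_{j,t}-\mathbb E_tX_{j,t})$, $j\in S$, reaches $5h$ at some time is at most $e^{-4h|S|}$.*

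*Proof.* Replace $X_{j,k}$ by zero after its own martingale has reached $5h$, and let $X_k=\sum_{j\in S}X_{j,k}$. At most one summand is nonzero. Hence $|X_k|\le1$ and $\sum_k\mathbb E_kX_k^2\le h|S|$. By (5),
$$\mathbb E\exp\Big(\sum_k(X_k-\mathbb E_kX_k)\Big)\le e^{h|S|}.$$
On the event in question the exponent is at least $5h|S|$. Markov's inequality completes the proof. $\blacksquare$

Call a copy $j$ of level $i$ *active* in episode $k$ if $x_{j,k}\le10R$. This is known before $J_k$ is drawn. An active copy has $p_{j,k}\ge w/(100R^2)=q$, and therefore $\mathbb E_kT_{j,k}=q$. Define
$$G_{j,k}=\mathbf 1\{j\text{ is active in episode }k\}\big(\hat Y_{j,k}+T_{j,k}\,g_k/q\big).$$
Call $j$ *good* if all of the following hold:

- (a) it does not fail;
- (b) its final transcript has fewer than $n$ entries;
- (c) $\sum_{t\le k}(\mathbb E_tG_{j,t}-G_{j,t})<5R$ for all $k\le K$.

**Lemma 10.** *With probability at least $1-3e^{-\tau}$, some copy of level $i$ is good.*

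*Proof.* For (b), let $\nu=qK=n/6\ge h$ and $X_{j,k}=T_{j,k}\sqrt{h/\nu}$. Since $\mathbb E_kT_{j,k}\le q$ always holds, Lemma 9 applies. If the martingale stays below $5h$, the transcript has fewer than $\nu+5\sqrt{h\nu}\le n$ entries.

For (c), we have
$$|G_{j,k}|\le\frac{R}{2h}+\frac Rc\le\frac Rh,\qquad \mathbb E_kG_{j,k}^2\le\frac4q .$$
Thus $X_{j,k}=-hG_{j,k}/R$ satisfies $\sum_k\mathbb E_kX_{j,k}^2\le4Kh^2/(cR)\le h$, and Lemma 9 applies again.

For each of the three conditions, the probability that all copies in a fixed set $S$ violate it is therefore at most $\vartheta^{|S|}$. Here $\vartheta=2^{-h}$ for (a), and $\vartheta=e^{-4h}$ for (b) and (c). Let $N$ count the violators of one condition. Expanding a product over copies, as in Panconesi and Srinivasan (1997), gives
$$\mathbb E\,2^{hN}\le\big(1+(2^h-1)\vartheta\big)^m .$$
For (a), the right side is at most $(3/2)^{hm}$, so
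$$\mathbb P(N\ge3m/4)\le\big(\tfrac32\cdot2^{-3/4}\big)^{hm}\le e^{-hm/16}.$$
For (b) and (c), it is at most $\exp(e^{-4}m)$, so
$$\mathbb P(N\ge m/8)\le\exp\big(e^{-4}m-\tfrac18hm\log2\big)\le e^{-hm/16}.$$
If no copy is good, one of these three events occurs. $\blacksquare$

### A.4 Proof of Proposition 6

Given the past, $s_k$ and $\pi_k$, inequality (4) shows that $\bar Y_k$ has mean within $1/(4b)$ of $v_k$. Apply (5) to $\bar Y_k/b$ and use Ville's inequality. With probability at least $1-e^{-\tau}$, for all $k\le K$,
$$\sum_{t\le k}(\bar Y_t-v_t)\le\frac K{4b}+\frac Kb+b\tau\le1.26R. \tag{6}$$

Next suppose $j$ is active in episode $k$, and put $\bar v=\mathbb E_k[v_k\mid J=j]$. Then $\mathbb E_k[T_{j,k}g_k/q]=V^*(s_k)-\bar v$. Applying (4) to both truncations gives
$$\mathbb E_k\hat Y_{j,k}\ge\bar v-\frac1{4b}-\frac{5h}{p_{j,k}x_{j,k}} .$$
Here $1/(4b)\le R/(4K)$. Also $1/(p_{j,k}x_{j,k})\le x_{j,k}/w\le R/(60Kh)$ by (3). Therefore
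$$\mathbb E_kG_{j,k}\ge V^*(s_k)-\frac R{3K}. \tag{7}$$

Work on the intersection of (6) with the events of Lemmas 7 and 10, and let $j$ be good. We show by induction on $k=0,\dots,K$ that
$$x_{j,k+1}+\mathrm{Reg}(k)\le10R. \tag{8}$$
If (8) holds at all earlier indices, then $j$ is active in episodes $1,\dots,k$, because regret is nonnegative. The update rule then gives the identity
$$x_{j,k+1}+\mathrm{Reg}(k)=R+\Lambda_{k+1}+\sum_{t\le k}(\bar Y_t-v_t)+\sum_{t\le k}\big(V^*(s_t)-G_{j,t}\big)+\frac1q\sum_{t\le k}T_{j,t}\,g_t .$$
The terms after $R$ are bounded in turn:

- $\Lambda_{k+1}\le R$ by Lemma 7.
- The first sum is at most $1.26R$ by (6).
- The second sum is at most $5R+R/3$ by (c) and (7).
- The last term is at most $c/q=R$ by (a) and (b).

The total is below $10R$, which proves (8).

Since $x_{j,K+1}>0$, we conclude that $\mathrm{Reg}(K)\le10R$. The excluded events have total probability at most $5e^{-\tau}=5\exp(-4\cdot2^ih)\le\exp(-2^{i+1}h)$. $\blacksquare$

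### A.5 Choice of Parameters

We check that (1) meets the conditions of Proposition 6. The number of levels is finite because $f$ passes the test.

Since $\varepsilon_i\le\frac13$ and $r\ge1$, we have $n_i\ge9h$ and $c_i^2=\varepsilon_i^2n_i^2\ge hn_i$. Since $(r+1)(1-\alpha)=1$,
$$(Dh)^{1-\alpha}n_i^\alpha=n_i(Dh/n_i)^{1-\alpha}\le c_i .$$
Moreover, $R_i=600f(2^ih)$ and
$$c_i\le2Dh\,\varepsilon_i^{-r}\le\frac{Dh}{50}\Big(\frac K{f(2^ih)}\Big)^r .$$

Assign to level $0$ the integers in $[1,h]$, and to level $i\ge1$ those in $(2^{i-1}h,2^ih]$. Level $i$ receives at least $2^{i-1}h$ integers $\ell$, each with $f(\ell)\le f(2^ih)<K$. Hence
$$\sum_i2^ic_i\le\frac{\Gamma(f)}{25}\le\frac{f(1)}{25}\le\frac{R_{\min}}{15000}.$$
This is (2). It also implies $n_i\le K$, so Assumption 2 applies at every level, and it bounds the number of copies by $3f(1)$.

Given $\ell$, choose $i$ with $2^ih\le\max\{\ell,h\}<2^{i+1}h$. If $i$ is a level, Proposition 6 gives $\mathrm{Reg}(K)\le6000f(2^ih)$ with probability at least $1-e^{-\ell}$. Otherwise $\mathrm{Reg}(K)\le K<300f(2^ih)$ surely. This proves Theorem 1. $\blacksquare$

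## Appendix B. Proofs of Theorems 2 and 3

### B.1 A Halted Change of Measure

We may assume $f(1)<\infty$. Fix an algorithm and a Bernoulli bandit $M_0$ with means $\mu_0$ and gaps $\mathrm{gap}_0$. Let $a_k$ be the arm played in round $k$. Let $\sigma$ be the largest $k\in\{0,\dots,K\}$ with $\sum_{t\le k}\mathrm{gap}_0(a_t)\le f(1)$. Define
$$L(\Delta)=\#\{\ell\in\mathbb N:2f(\ell)<K\Delta\}.$$
The next lemma is a stopped form of the inequality of Garivier et al. (2019).

**Lemma 11.** *Let $M$ be a Bernoulli bandit on the same arms, with means $\mu$ and with $\mathrm{gap}_0(a)+\mathrm{gap}_M(a)\ge\Delta$ for every arm $a$. If the algorithm attains $f$ on $\{M_0,M\}$, then*
$$\mathbb E_0\sum_{k\le\sigma}\mathrm{kl}\big(\mu_0(a_k),\mu(a_k)\big)\ge L(\Delta)/8 .$$

*Proof.* Halt the interaction when the learner chooses an arm that takes its $M_0$-regret above $f(1)$, before the reward is drawn. By the chain rule, the left side is the relative entropy between the laws of the halted transcript under $M_0$ and $M$.

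The event $E=\{\sigma=K\}$ is determined by this transcript, and $\mathbb P_0(E)\ge1-e^{-1}$. Take any $\ell$ with $2f(\ell)<K\Delta$. On $E$, the regret in $M$ is at least $K\Delta-f(1)>f(\ell)$, so $\mathbb P_M(E)\le e^{-\ell}$.

By data processing, the relative entropy is at least $\mathrm{kl}(1-e^{-1},e^{-\ell})$. For $\ell=1$ this equals $(1-2/e)\log(e-1)>1/8$. For $\ell\ge2$ it is at least $(1-e^{-1})\ell-\log2\ge\ell/8$. The admissible $\ell$ form an initial segment of $\mathbb N$, which gives the claim. $\blacksquare$

We will also use $\mathrm{kl}(p,p')\le(p-p')^2/(p'(1-p'))\le\frac{16}3(p-p')^2$ for $p'\in[\frac14,\frac34]$.

### B.2 Proof of Theorem 2

There is one *safe* arm with mean $\frac12$. For each $i\ge2$, put $\Delta_i=2^{-i}$ and create $A_i=\lceil D\Delta_i^{1-r}\rceil$ arms of type $i$. In $M_0$, every arm of type $i$ has mean $\frac12-\Delta_i$. For each arm $a$ of type $i$, the model $M_a$ raises that arm to $\frac12+\Delta_i$. The class consists of $M_0$ and all the $M_a$.

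**Part 1.** Let $\varepsilon=(D/n)^{1-\alpha}$, so that $n\varepsilon=D\varepsilon^{-r}=D^{1-\alpha}n^\alpha$. Visit the arms with $\Delta_i>\varepsilon$ in order of increasing $i$. Play each until the sum of its values of $Y-\frac12$ is at most $-z_i$, where $z_i=\log(\Delta_i/\varepsilon)/\Delta_i$. When the list is exhausted, play the safe arm.

By optional stopping, an unraised arm of type $i$ is played at most $(z_i+\frac12)/\Delta_i$ times in expectation. The expected total shortfall of the unraised arms relative to $\frac12$ is thus at most
$$W:=\sum_{\Delta_i>\varepsilon}A_i\big(z_i+\tfrac12\big)\le2n\varepsilon\sum_{\Delta_i>\varepsilon}\frac{1+\log(\Delta_i/\varepsilon)}{\Delta_i/\varepsilon}\le2n\varepsilon\sum_{j\ge0}\frac{1+j\log2}{2^j}\le7n\varepsilon .$$
This bounds the regret in $M_0$.

Now suppose an arm is raised to $\frac12+\Delta$. Every play of another arm costs an additional $\Delta$. If $\Delta\le\varepsilon$, this adds at most $n\varepsilon$.

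If $\Delta>\varepsilon$, the arms visited earlier have $\Delta_i\ge\Delta$, so they add at most $W$. For the raised arm, $\exp(-\Delta\sum(Y-\frac12))$ is a supermartingale by Hoeffding's lemma. By Ville's inequality, that arm is abandoned with probability at most $\varepsilon/\Delta$, which adds at most $n\varepsilon$.

In all cases, the expected regret is at most $2W+n\varepsilon\le15n\varepsilon$.

**Part 2.** Let $N_a$ count the plays of an arm $a$ of type $i$ in the first $\sigma$ rounds. Lemma 11 applies to $M_a$ with $\Delta=\Delta_i$, and gives $22\Delta_i^2\,\mathbb E_0N_a\ge L(\Delta_i)/8$. The $M_0$-regret of these rounds is at most $f(1)$. Summing over arms,
$$f(1)\ge\sum_{i\ge2}\frac{A_iL(\Delta_i)}{176\,\Delta_i}\ge\frac D{176}\sum_\ell\ \sum_{i\ge2:\,\Delta_i>2f(\ell)/K}\Delta_i^{-r}.$$
If $f(\ell)<K/8$, the inner sum contains an index with $\Delta_i\le4f(\ell)/K$. Therefore
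$$D\sum_{\ell:\,f(\ell)<K/8}\Big(\frac K{4f(\ell)}\Big)^r\le176f(1).$$
It follows that $\Gamma(40f)\le10^{-r}\cdot176f(1)\le40f(1)$. $\blacksquare$

### B.3 Proof of Theorem 3

**Necessity.** Compare $\mu_0$ with $\mu_\theta$. Their gaps are $a/4$ and $|a-\theta|/4$, which sum to at least $\theta/4$. Their means differ by $\min\{a,\theta\}/2$. Lemma 11 gives
$$\frac43\,\mathbb E_0\sum_{k\le\sigma}\min\{a_k,\theta\}^2\ge\frac18\,\#\{\ell:8f(\ell)<K\theta\}.$$
Multiply by $\theta^{-2}$ and integrate over $(0,1]$. We have $\int_0^\infty\min\{a,\theta\}^2\theta^{-2}\,d\theta=2a$ and $\sum_{k\le\sigma}a_k\le4f(1)$. Hence
$$\frac{32}3f(1)\ge\frac18\sum_\ell\Big(\frac K{8f(\ell)}-1\Big)_+\ge\frac1{128}\sum_{\ell:\,f(\ell)<K/16}\frac K{f(\ell)} .$$
Thus $\Gamma(40f)\le\frac{4096}{120}f(1)\le40f(1)$.

**Sufficiency.** By Theorem 1 and the remark after it, it suffices to achieve median regret $O(\sqrt n)$ on $\mathcal C$. We use bisection in the manner of Agarwal et al. (2013), with confidence widths as in MOSS (Audibert and Bubeck, 2010). Let $\beta_N=\sqrt{\log(4n/N)/N}$.

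A *phase* starts with an interval $[y_0,y_4]$, initially $[0,1]$, whose quartile points are $y_1<y_2<y_3$. It runs *stages* of sizes $N=1,2,4,\dots$. A stage plays each quartile point $N$ times and forms fresh averages $\hat\mu_1,\hat\mu_2,\hat\mu_3$.

- If $\hat\mu_2-\hat\mu_1\ge3\beta_N$, the phase ends with a *cut* at $y_1$, leaving $[y_1,y_4]$.
- Otherwise, if $\hat\mu_2-\hat\mu_3\ge3\beta_N$, it ends with a cut at $y_3$, leaving $[y_0,y_3]$.

At most $n/(3N)$ stages of size $N$ are completed. By Hoeffding's inequality, all averages of completed stages are within $\beta_N$ of their means, except with probability at most
$$\sum_{N=2^j\le n}\frac n{3N}\cdot6\Big(\frac N{4n}\Big)^2\le\frac14 .$$
Assume they are, and fix a maximizer $a^*$ of the mean $\mu$.

A cut at $y_1$ implies $\mu(y_2)-\mu(y_1)\ge\beta_N\ge n^{-1/2}$. By concavity, $a^*$ stays in the interval, and $\mathrm{gap}(y_1)\ge n^{-1/2}$. Also $a^*-y_1\le\frac34(a^*-y_0)$, so convexity of the gap gives $\mathrm{gap}(y_1)\le\frac34\mathrm{gap}(y_0)$. The gaps at successive left cuts therefore shrink by a factor of at most $\frac34$. The same statements hold for right cuts.

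Within a phase, let $d=\mu(y_2)-\min\{\mu(y_1),\mu(y_3)\}\ge0$. Since $a^*$ is within two quarter-lengths of $y_2$, concavity gives $\mathrm{gap}(y_2)\le2d$. All three points therefore have gap at most $3d$. If a stage of size $N\ge2$ starts, the preceding stage made no cut, so $d\le5\beta_{N/2}$. The three gaps are then at most $15\beta_{N/2}$. This bound is trivial for $N=1$.

Consider the phases that start a stage of size $N$. All but possibly the last end with a cut whose gap lies in $[n^{-1/2},15\beta_{N/2}]$. By the geometric decay, there are $O(\log(8n/N))$ such phases. Each spends at most $45N\beta_{N/2}$ regret in that stage. The total regret is
$$O\Big(\sum_{N=2^j\le n}\sqrt N\,\log^{3/2}(8n/N)\Big)=O(\sqrt n).$$

**The constant $C_K$.** The profile $\ell\sqrt{K\log(eK)}$ passes the test, so $C_K=O(\sqrt{\log K})$. Conversely, a bound $C_K\sqrt K\log(e/\delta)$ attains the profile $2C_K\sqrt K\,\ell$. Hence $80C_K\sqrt K\,\ell$ passes the test. This forces $\log(\sqrt K/(80C_K))\le(80C_K)^2$, and so $C_K=\Omega(\sqrt{\log K})$. $\blacksquare$

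## Appendix C. Proofs of the Corollaries

**Proof of Corollary 4.** Take $f(\ell)=B+(2DK/B)\,\ell\log^2(e\ell)$. Since $\sum_\ell1/(\ell\log^2(e\ell))\le2$, we have $\Gamma(f)\le B\le f(1)$. Apply Theorem 1 with $h=1$ and $\rho=2$. The expected regret is $O(\sum_\ell e^{-\ell}f(\ell))=O(B)$, because $DK/B\le B$. $\blacksquare$

**Proof of Corollary 5.** Assume statement 1, and put $\tilde\psi(\ell)=\min\{\psi(\lceil\ell/3\rceil),\ell^2\}$. Then $\sum_\ell\tilde\psi(\ell)^{-r}<\infty$. The problem satisfies Assumption 2 with $h=1$ and some $D$ independent of $K$. Since $(1-\alpha)r=\alpha$, the profile $C'K^\alpha\tilde\psi$ passes the test for every $K$ once the constant $C'$ is large enough.

Restart `LADDER` on consecutive blocks of lengths $1,2,4,\dots$, using this profile for each block length. Episode $K$ lies in a block of length at most $K$. Apply Theorem 1 at confidence $\ell+1+j$ to the block $j$ places before it, for each $j\ge0$. The failure probabilities sum to at most $e^{-\ell}$.

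We have $\tilde\psi(\ell+1+j)\le\psi(\ell)$ for $j\le\ell$, and $\tilde\psi(\ell+1+j)\le4j^2$ for $j>\ell$. The regret is therefore
$$O\Big(K^\alpha\sum_{j\ge0}2^{-\alpha j}\big(\psi(\ell)+4j^2\big)\Big)=O\big(K^\alpha\psi(\ell)\big).$$

Conversely, apply statement 2 to the class of Theorem 2 with $D=1$. Some profile $CK^\alpha\psi$ is then attained for every $K$, so $40CK^\alpha\psi$ passes the test. This says that
$$\sum_{\ell:\,40C\psi(\ell)<K^{1-\alpha}}\psi(\ell)^{-r}\le(40C)^{r+1}\psi(1).$$
Letting $K\to\infty$ proves statement 1. $\blacksquare$
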